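# A SHORT LIMIT ANALYSIS FOR THE CUBIC PENALTY IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the convergence theorem of Meyer, Rademacher, and Wollner for distributed optimal control of the obstacle problem with strongly convex control costs. The theorem states that, under a cubic penalization, global minimizers accumulate strongly at global minimizers, and strong limits of stationary controls are C-stationary. We give a short proof, in which the three C-stationarity relations are read off together from the limit of one nonnegative quadratic polynomial. The proof uses no truncated test functions, no convergence rates, and no regularity of the obstacle beyond $H_0^1(\Omega)$.

**Key words.** optimal control, obstacle problem, penalization, C-stationarity

**AMS subject classifications.** 49J40, 49K20, 65K15

## 1. Introduction.

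The subject of this note is the passage to the limit in penalized optimal control problems for the obstacle problem. We give a simpler proof of [7, Theorem 3.4], the convergence theorem on which Meyer, Rademacher, and Wollner base their estimator for the regularization error. All assertions of that theorem are obtained under its stated hypotheses.

Penalization of variational inequalities is classical, see [6, 4]. For its use in deriving optimality conditions we refer to [3, 8, 9]. The delicate step is to verify two orthogonality relations and one sign condition for the limiting multipliers, since the adjoint variables converge only weakly. In [7], orthogonality is derived from a weighted estimate for the adjoint state and an $L^4$-bound for the scaled constraint violation, and the sign condition is proved separately. The $L^4$-bound comes from a truncated test function. It uses a regularity of the obstacle which is not among the hypotheses, and it can fail without it, see Remark 1.

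Two later contributions are close to ours. Ahmad Ali, Deckelnick, and Hinze [1, proof of Theorem 3.1] treat a discretization of the same penalty for the Laplacian and an $H^2$-obstacle. They show by energy minimization that the penalty energy tends to zero, and combine this with a weighted adjoint bound through the Cauchy–Schwarz inequality. Alphonse and Wachsmuth [2] treat penalties of linear growth and obtain finer information on the limit. They estimate the constraint violation by truncation, prove convergence of the states, sharpen the first estimate, and then split the domain to get orthogonality [2, Lemmas 2.12 and 2.15, Propositions 2.14 and 3.3].

These proofs all estimate the penalized orthogonality defects. We instead pass to the limit in the quadratic polynomial that underlies the Cauchy–Schwarz inequality. Its leading coefficient vanishes in the limit, by the complementarity condition of the obstacle problem itself. What is left is a nonnegative affine function on $\mathbb R$. Its slope must be zero, which gives both orthogonality relations, and its value at zero gives the sign condition.

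The other ingredients are known. Lemma 3.2 is the classical penalty argument of [6, 4], condensed into one inequality, and the use of weak lower semicontinuity for the sign condition is standard. From [7] we take the identity (4.7), the use of strong convexity for the controls, and the identification of the adjoint limit through the gradient equation. None of the results of [7] is assumed.

Section 2 fixes the setting, and Section 3 introduces the penalized problems. The theorem is stated and proved in Section 4, and Section 5 concludes. The routine derivation of the penalized optimality system is given in Appendix A.

## 2. Problem setting and standing assumptions.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain. We write $V=H_0^1(\Omega)$ and $V^*=H^{-1}(\Omega)$, with dual pairing $\langle\cdot,\cdot\rangle$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Recall that $V\hookrightarrow L^6(\Omega)$, and that the embeddings $V\hookrightarrow L^2(\Omega)\hookrightarrow V^*$ are compact.

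For $\psi\in V$, let $K=\{v\in V: v\ge\psi \text{ a.e. in }\Omega\}$. The control problem is

$$
\left.\begin{array}{ll}
\min & j(u)+g(q)\\
\text{s.t.} & \langle Au-q,\,v-u\rangle\ge 0\quad\forall\,v\in K,\\
& u\in K,\quad q\in L^2(\Omega).
\end{array}\right\}\tag{P}
$$

The operator $A:V\to V^*$ is linear and bounded, not necessarily symmetric, and there is $\beta>0$ with

$$\langle Av,v\rangle\ge\beta\|v\|_V^2\quad\forall\,v\in V.\tag{2.1}$$

The functionals $j:V\to\mathbb R$ and $g:L^2(\Omega)\to\mathbb R$ are continuously differentiable, $j$ is bounded from below, and there is $\alpha>0$ with

$$g(q)\ge g(\tilde q)+(\nabla g(\tilde q),q-\tilde q)+\frac\alpha2\|q-\tilde q\|^2\quad\forall\,q,\tilde q\in L^2(\Omega).\tag{2.2}$$

These assumptions are implied by those of [7]. There $A$ is a coercive second-order operator, $j$ and $g$ are of class $C^3$, and $g''(q)h^2\ge\alpha\|h\|^2$, which gives (2.2) by Taylor's formula.

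To define the states, we use the basic existence theorem for monotone operators [5, Chapter III, Section 1]:

*Let $C\subset V$ be nonempty, closed, and convex. Let $T:V\to V^*$ be continuous with $\langle Tv-Tw,v-w\rangle\ge\beta\|v-w\|_V^2$ for all $v,w\in V$. Then, for each $q\in V^*$, exactly one $u\in C$ satisfies $\langle Tu-q,v-u\rangle\ge0$ for all $v\in C$.*

Adding the inequalities for two right-hand sides shows that $q\mapsto u$ is Lipschitz continuous from $V^*$ to $V$. For $T=A$ and $C=K$, we denote this map by $S_\infty$. If $u=S_\infty(q)$ and $\lambda=Au-q$, then the test functions $u+w$ with $0\le w\in V$, $\psi$, and $2u-\psi$ give

$$u\ge\psi\ \text{ a.e. in }\Omega,\qquad \lambda\ge0\ \text{ in }V^*,\qquad\langle\lambda,\psi-u\rangle=0.\tag{2.3}$$

## 3. Regularization: Preliminary results.

For $\gamma>0$ and $s^+=\max(s,0)$, the penalized problem of [7] reads

$$
\left.\begin{array}{ll}
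\min & j(u)+g(q)\\
\text{s.t.} & T_\gamma(u):=Au-\gamma^3\big((\psi-u)^+\big)^3=q.
\end{array}\right\}\tag{$\mathrm P_\gamma$}
$$

The penalty term in $T_\gamma$ is monotone in $u$. By Hölder's inequality, it is continuous from $L^4(\Omega)$ to $L^{4/3}(\Omega)\hookrightarrow V^*$. The existence theorem with $C=V$ therefore provides a Lipschitz continuous solution map $S_\gamma=T_\gamma^{-1}:V^*\to V$. Thus $(\mathrm P_\gamma)$ and (P) amount to minimizing

$$f_\gamma(q):=j(S_\gamma(q))+g(q),\qquad 0<\gamma\le\infty,$$

over $L^2(\Omega)$.

PROPOSITION 3.1. *Let $0<\gamma<\infty$, let $q$ be a local minimizer of $(\mathrm P_\gamma)$, and set $u=S_\gamma(q)$. Then there are $p,\theta\in V$ and $\lambda,\mu\in L^2(\Omega)$ with*

$$Au=q+\lambda,\qquad\lambda=\gamma^3\big((\psi-u)^+\big)^3,\tag{3.1a}$$

$$A^*p=j'(u)-\mu,\qquad\mu=3\gamma^3\big((\psi-u)^+\big)^2\,\theta,\tag{3.1b}$$

$$\theta=p=-\nabla g(q).\tag{3.1c}$$

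This is the system [7, (3.3)]. The proof is the usual adjoint calculus, see Appendix A. The limit analysis needs only one lemma.

LEMMA 3.2. *If $\gamma_n\to\infty$ and $q_n\to\bar q$ in $V^*$, then $S_{\gamma_n}(q_n)\to S_\infty(\bar q)$ in $V$.*

*Proof.* Put $u_n=S_{\gamma_n}(q_n)$, $\bar u=S_\infty(\bar q)$, and $e_n=\bar u-u_n$. Since $e_n\ge\psi-u_n$, the state equation and (2.1) give

$$
\begin{aligned}
\beta\|e_n\|_V^2+\gamma_n^3\|(\psi-u_n)^+\|_{L^4(\Omega)}^4
&\le\langle Ae_n,e_n\rangle+\langle Au_n-q_n,e_n\rangle\\
&=\langle A\bar u-q_n,e_n\rangle .
\end{aligned}\tag{3.2}
$$

The right-hand side is at most $c\|e_n\|_V$, with $c$ independent of $n$. Hence $\{u_n\}$ is bounded in $V$, and $(\psi-u_n)^+\to0$ in $L^4(\Omega)$.

Every subsequence of $\{u_n\}$ thus has a further subsequence converging weakly in $V$, and strongly in $L^2(\Omega)$, to some $v\in K$. Along it, the right-hand side of (3.2) tends to $\langle A\bar u-\bar q,\bar u-v\rangle\le0$, so that $e_n\to0$ in $V$. Consequently, the whole sequence converges. □

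## 4. Limit analysis.

We can now prove [7, Theorem 3.4].

THEOREM 4.1. *Under the assumptions of Section 2, the following holds.*

1. *Problem $(\mathrm P_\gamma)$ has a global minimizer for each $\gamma>0$. If $\gamma_n\to\infty$ and $q_n$ is a global minimizer of $(\mathrm P_{\gamma_n})$, then $\{q_n\}$ has a weakly convergent subsequence in $L^2(\Omega)$. Every such subsequence converges strongly, and its limit is a global minimizer of* (P).

2. *Let $\gamma_n\to\infty$, let $(q_n,u_n,\lambda_n,p_n,\theta_n,\mu_n)$ solve* (3.1) *with $\gamma=\gamma_n$, and let $q_n\to\bar q$ in $L^2(\Omega)$. Then*

$$
\begin{gathered}
u_n\to\bar u,\quad p_n\rightharpoonup\bar p,\quad\theta_n\rightharpoonup\bar\theta\quad\text{in }V,\\
\lambda_n\to\bar\lambda,\quad\mu_n\rightharpoonup\bar\mu\quad\text{in }V^*,
\end{gathered}\tag{4.1}
$$

*and the limits solve the C-stationarity system*

$$A\bar u=\bar q+\bar\lambda,\quad\bar u\ge\psi\text{ a.e.},\quad\bar\lambda\ge0\text{ in }V^*,\quad\langle\bar\lambda,\psi-\bar u\rangle=0,\tag{4.2a}$$

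$$A^*\bar p=j'(\bar u)-\bar\mu,\qquad\bar\theta=\bar p=-\nabla g(\bar q),\tag{4.2b}$$

$$\langle\bar\lambda,\bar\theta\rangle=0,\qquad\langle\bar\mu,\psi-\bar u\rangle=0,\qquad\langle\bar\mu,\bar\theta\rangle\ge0.\tag{4.2c}$$

*Proof.*

*Existence and convergence of minimizers:*
We prove both at once. Let either $\gamma_n\equiv\gamma<\infty$ or $\gamma_n\to\gamma=\infty$. By the compactness of $L^2(\Omega)\hookrightarrow V^*$, together with the continuity of $S_\gamma$ in the first case and Lemma 3.2 in the second,

$$z_n\rightharpoonup z\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad j(S_{\gamma_n}(z_n))\to j(S_\gamma(z)).\tag{4.3}$$

By (2.2), all $f_{\gamma_n}$ share the coercive lower bound $\inf j+g(0)+(\nabla g(0),\cdot)+\frac\alpha2\|\cdot\|^2$. Take any sequence with $f_{\gamma_n}(q_n)\le\inf f_{\gamma_n}+1/n$. It is bounded, because $f_{\gamma_n}(0)$ converges, and so it has a weakly convergent subsequence. Along any subsequence with $q_n\rightharpoonup\bar q$, (2.2) and (4.3) yield

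$$f_\gamma(\bar q)+\frac\alpha2\limsup_{n\to\infty}\|q_n-\bar q\|^2\le\limsup_{n\to\infty}f_{\gamma_n}(q_n)\le\lim_{n\to\infty}f_{\gamma_n}(q)=f_\gamma(q)\tag{4.4}$$

for all $q\in L^2(\Omega)$. Hence $\bar q$ minimizes $f_\gamma$, and the choice $q=\bar q$ shows that the convergence is strong. The case $\gamma<\infty$ gives existence, and the case $\gamma=\infty$ gives the rest of part 1.

*Convergence of states and multipliers:*
In the situation of part 2, Lemma 3.2 gives $u_n\to\bar u:=S_\infty(\bar q)$ in $V$. Hence $\lambda_n=Au_n-q_n\to A\bar u-\bar q=:\bar\lambda$ in $V^*$, and (4.2a) follows from (2.3).

Testing (3.1b) with $p_n=\theta_n$ gives

$$0\le\langle\mu_n,p_n\rangle=\langle j'(u_n),p_n\rangle-\langle Ap_n,p_n\rangle.\tag{4.5}$$

As $j'(u_n)\to j'(\bar u)$ in $V^*$, the sequence $\{p_n\}$ is bounded in $V$ by (2.1). By (3.1c), it converges in $L^2(\Omega)$ to $\bar p:=-\nabla g(\bar q)$. Therefore $\bar p\in V$, and $\theta_n=p_n\rightharpoonup\bar p=:\bar\theta$ in $V$. Then (3.1b) gives $\mu_n\rightharpoonup j'(\bar u)-A^*\bar p=:\bar\mu$ in $V^*$. This proves (4.1) and (4.2b).

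The nonnegative quadratic form $v\mapsto\langle Av,v\rangle$ is convex and continuous, hence weakly lower semicontinuous. So (4.5) also yields

$$\limsup_{n\to\infty}\,\langle\mu_n,p_n\rangle\le\langle j'(\bar u),\bar p\rangle-\langle A\bar p,\bar p\rangle=\langle\bar\mu,\bar p\rangle.\tag{4.6}$$

*The C-stationarity relations:*
Put $y_n=\psi-u_n$, $\bar y=\psi-\bar u$, and $b_n=3\gamma_n^3(y_n^+)^2\ge0$. By (3.1), we have $b_np_n=\mu_n$ and $b_ny_n=3\lambda_n$. Thus

$$\langle\mu_n,y_n\rangle=3\langle\lambda_n,p_n\rangle,\tag{4.7}$$

and, for every $t\in\mathbb R$,

$$0\le\int_\Omega b_n(p_n+ty_n)^2\,dx=\langle\mu_n,p_n\rangle+2t\langle\mu_n,y_n\rangle+3t^2\langle\lambda_n,y_n\rangle.\tag{4.8}$$

The term $\langle\mu_n,p_n\rangle$ is covered by (4.6). Every other pairing in (4.7) and (4.8) converges by (4.1), since at least one of its factors converges strongly. As $\langle\bar\lambda,\bar y\rangle=0$ by (4.2a), we obtain

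$$\langle\bar\mu,\bar y\rangle=3\langle\bar\lambda,\bar p\rangle,\qquad 0\le\langle\bar\mu,\bar p\rangle+2t\langle\bar\mu,\bar y\rangle\quad\forall\,t\in\mathbb R.$$

The inequality forces $\langle\bar\mu,\bar y\rangle=0$ and $\langle\bar\mu,\bar p\rangle\ge0$, and the identity then gives $\langle\bar\lambda,\bar p\rangle=0$. This is (4.2c). □

REMARK 1. *The proof in [7] uses $A\psi\in L^{4/3}(\Omega)$ to bound $\gamma_n(\psi-u_n)^+$ in $L^4(\Omega)$, or equivalently $\lambda_n$ in $L^{4/3}(\Omega)$. For general $\psi\in V$, this bound is false. Let $\Omega$ be the unit ball and*

$$A=-\Delta,\qquad\psi(x)=\min\{\tfrac12,\,1-|x|^2\},\qquad j=0,\qquad g=\tfrac12\|\cdot\|^2.$$

*Then $q_n=0$. Since $\psi$ is concave, we have $-\Delta\psi\ge0$, so that $\bar u=\psi$ and $\bar\lambda=-\Delta\psi$. This measure charges the sphere $|x|^2=1/2$ and hence is not in $L^{4/3}(\Omega)$. As $\lambda_n\to\bar\lambda$ in $V^*$, no subsequence of $\{\lambda_n\}$ is bounded in $L^{4/3}(\Omega)$. The proof above covers such obstacles, so the theorem of [7] holds as stated there.*

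REMARK 2. *No positive part was used as a test function. The proof of Theorem 4.1 only requires $V$ to be a Hilbert space embedded continuously in $L^4(\Omega)$ and compactly in $L^2(\Omega)$. It therefore applies without change to the clamped plate, where $V=H_0^2(\Omega)$, $A=\Delta^2$, and $\psi\in V$, although this space is not closed under truncation.*

## 5. Conclusions.

The convergence theorem of [7] follows from three inequalities: (3.2) for the states, (4.4) for the minimizers, and (4.8) for the C-stationarity relations. The $L^\infty$-estimate, the convergence rate for the states, the $L^4$-bound on the scaled constraint violation, and the weighted adjoint estimate of the original argument are all dispensable.

The last step relies on the homogeneity of the penalty, through $b_ny_n=3\lambda_n$, and we make no claim about general smoothings of the max-function. C-stationarity is understood throughout in the sense (4.2) used in [7]. For finer versions of these conditions we refer to [9, 2].

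## Appendix A. Proof of Proposition 3.1.

*Proof.* The function $\varphi(s)=(s^+)^3$ is of class $C^2$ with $|\varphi''(s)|\le6|s|$. For $y,h\in L^4(\Omega)$, Taylor's formula and Hölder's inequality therefore give

$$
\begin{aligned}
\|\varphi(y+h)-\varphi(y)-\varphi'(y)h\|_{L^{4/3}}&\le3\big(\|y\|_{L^4}+\|h\|_{L^4}\big)\|h\|_{L^4}^2,\\
\|\varphi'(y+h)-\varphi'(y)\|_{L^2}&\le6\big(\|y\|_{L^4}+\|h\|_{L^4}\big)\|h\|_{L^4}.
\end{aligned}
$$

Multiplication by $b\in L^2(\Omega)$ maps $L^4(\Omega)$ to $L^{4/3}(\Omega)$ with norm at most $\|b\|$. Hence $T_\gamma:V\to V^*$ is continuously differentiable, with

$$T_\gamma'(u)=A+b,\qquad b=3\gamma^3\big((\psi-u)^+\big)^2\ge0.$$

By (2.1) and the Lax–Milgram lemma, $A+b$ and $A^*+b$ are isomorphisms from $V$ to $V^*$. The inverse function theorem gives $S_\gamma'(q)=(A+b)^{-1}$. With $p:=(A^*+b)^{-1}j'(u)$, local optimality of $q$ implies

$$0=f_\gamma'(q)h=\langle j'(u),(A+b)^{-1}h\rangle+(\nabla g(q),h)=(p+\nabla g(q),h)$$

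for all $h\in L^2(\Omega)$. Setting $\theta=p$, $\mu=bp$, and $\lambda=\gamma^3\varphi(\psi-u)$, we obtain (3.1). Finally, $\lambda$ and $\mu$ are products of three functions in $L^6(\Omega)$ and thus belong to $L^2(\Omega)$. □
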